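# Order-Optimal Multistep Acceleration of Gauss–Seidel and SOR for Positive Definite Systems with Any Sparsity Pattern and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much multistep inertia can accelerate the Gauss–Seidel and successive over-relaxation (SOR) mappings, in the worst case over symmetric positive definite block matrices with a given ordered sparsity pattern and arbitrary block sizes. The answer is governed by one number $\tau\ge0$ attached to the pattern, which vanishes exactly for Young's consistent orderings. Let $\lambda$ be the least eigenvalue of the block-diagonally scaled matrix. For a fixed relaxation parameter $\omega$ and small $\lambda$, the best affine combination of SOR iterates needs of the order of $\lambda^{-\nu}\log(1/\varepsilon)$ sweeps to reach relative energy error $\varepsilon\le1/2$, where $1/\nu=2-\frac2\pi\arctan\frac{\omega\tau}{2-\omega}$. For Gauss–Seidel with $N$ fully coupled blocks, $\nu=N/(N+2)$. For small $\lambda$, we also determine the halving time of optimally tuned plain SOR up to absolute constants. If $\tau>0$, its asymptotically best worst-case parameter is $2/(1+\tau)$, and parallel selection among SOR and damped Jacobi steps, with convex weights and small inertia, needs at least order $1/\lambda$ steps. As an application, the optimal worst-case residual for affine combinations of $m$ cycles of projections onto $N\ge2$ intersecting affine subspaces has order $m^{-1-2/N}$.

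**Keywords:** inertial technique; nonexpansive mappings; successive over-relaxation; parallel algorithm; cyclic projections

**MSC:** 65F10; 47H09; 41A10

## 1. Introduction

Let $A=D-L-L^T$ be a real symmetric positive definite block matrix, with $D$ block diagonal and $L$ strictly block lower triangular. For $\omega\in(0,2)$, the solution $u^*$ of $Au=b$ is the fixed point of the *SOR mapping*
$$T_\omega u=u+\omega(D-\omega L)^{-1}(b-Au).$$
This mapping is nonexpansive in the energy norm $\|u\|_A=(u^TAu)^{1/2}$, and $T_1$ is the *Gauss–Seidel mapping*. One evaluation is called a *sweep*. The difficulty of the system is measured by the least eigenvalue $\lambda$ of $D^{-1}A$.

In 2022, Suantai, Kankam, Yambangwai and Cholamjiak [1] proposed a parallel algorithm that takes an inertial step to a point $v$, forms combinations of $v$, $T_iv$ and $T_i^2v$ for several mappings $T_i$, and keeps the farthest candidate. In their experiments with the Jacobi, Gauss–Seidel and SOR mappings, the scheme reduced iteration counts, and the parallel version ran at the speed of its SOR component. Their convergence theorem gives no rate. This leaves open how much such a scheme can gain.

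The classical answers require special matrices. In 1954, Young [2] showed that over-relaxation lowers the number of sweeps from order $\lambda^{-1}$ to order $\lambda^{-1/2}$ for consistently ordered matrices, and Varga [3] studied polynomial acceleration in that setting. Kahan [4] and Varga [5] treated other orderings when the off-diagonal entries are nonpositive. For general positive definite matrices, Oswald [6] and Oswald and Zhou [7] bounded the rate of SOR through triangular truncation, and Sun and Ye [8] found a dense matrix on which Gauss–Seidel is slow. For products of $N$ projections, Badea and Seifert [9] used the fact that the numerical range has a corner at $1$, and Feshchenko [10] obtained an asymptotically sharp bound for one cycle. Recently, Hegland and Rieger [11] identified an acceleration of cyclic projections as a Krylov method, and Zheng and Chen [12] studied Chebyshev acceleration of alternating projections. To our knowledge, the optimal accelerated order has not been determined even for three blocks.

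In this work, we determine that order for every sparsity pattern and every ordering (Theorem 1). The main tool is a graph invariant, the *twist* $\tau$, which gives the exact worst-case opening of the spectrum of SOR at $1$. The same invariant determines the rate of plain SOR (Theorem 2) and limits a class of inertial parallel schemes (Theorem 3). The passage from a planar region to a polynomial is classical; see Szegő [13] for corners and Eiermann [14] for numerical ranges. Our contribution is to find the region and to show that its corner is attained.

## 2. Preliminaries

Let $G$ be a graph on $\{1,\dots,N\}$ with at least one edge and with chromatic number $\chi$. The numbering of the vertices is the order of the sweep. Put $\sigma_{jl}=\operatorname{sgn}(j-l)$.

A block matrix has *pattern* $G$ if $A_{jl}=0$ whenever $j\ne l$ are not adjacent. Let $\mathcal A(G)$ be the set of real symmetric positive definite matrices with pattern $G$ and arbitrary finite block sizes. Let $\mathcal A(G,\lambda)$ consist of those with $A\succeq\lambda D$.

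Scaling by $D^{-1/2}$ preserves the pattern, the iterations and the energy norm, so **we assume $D=I$**. The largest eigenvalue $\Lambda$ of $A$ satisfies $1\le\Lambda\le\chi$. The upper bound follows by splitting a vector into colour classes and applying the triangle inequality for $\|\cdot\|_A$. Thus the reciprocal of the least eigenvalue is the condition number, up to a factor of at most $\chi$.

Let $S=S_\omega$ be the linear part of $T_\omega$, and put
$$\delta=\frac{2-\omega}{\omega},\qquad K=L^T-L,\qquad X=A^{-1/2}(\delta I+K)A^{-1/2}.$$
Then $K_{jl}=\sigma_{jl}A_{jl}$ and $2(\omega^{-1}I-L)=\delta I+K+A$. Hence
$$A^{1/2}(I-S)A^{-1/2}=2(I+X)^{-1},\tag{1}$$
and for real $e$ and $e'=Se$,
$$(\delta I+K)(e'-e)=-A(e'+e),\qquad \|e\|_A^2-\|e'\|_A^2=\delta\|e'-e\|^2.\tag{2}$$

For a complex unit vector $x$, define real numbers $a,k$ and a complex number $w(x)$ by
$$a=x^*Ax,\qquad ik=x^*Kx,\qquad w(x)=\frac{2a}{\delta+a+ik}.$$
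The numerical range of $X$ consists of the numbers $(\delta+ik)/a$. Also,
$$1-|1-w(x)|^2=\frac{4\delta a}{(\delta+a)^2+k^2}.\tag{3}$$

**Lemma 1** ([15]). *If a rational function $f$ has no pole in the numerical range $W$ of a matrix $X$, then $\|f(X)\|\le(1+\sqrt2)\max_W|f|$.*

By (1), it follows that every polynomial $q$ satisfies
$$\|q(I-S)\|_A\le(1+\sqrt2)\max_{\|x\|=1}|q(w(x))|.\tag{4}$$

**Lemma 2** ([16, Theorem 3.9], [17]). *Let $\Omega$ be a closed Jordan domain bounded by finitely many $C^1$ arcs whose tangent directions are Hölder continuous and of bounded variation. Suppose that $0\in\partial\Omega$ is a corner of exterior opening $\pi\alpha$, where $0<\alpha\le2$. Let $\Psi$ map $\{|\zeta|>1\}$ conformally onto the exterior of $\Omega$, with $\Psi(\infty)=\infty$ and $\Psi(1)=0$. Then:*

1. *$|\Psi(\zeta)|/|\zeta-1|^\alpha$ lies between two positive constants for $\zeta$ near $1$.*
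2. *There is $B$ such that the Faber polynomials $F_m$, of degree $m$, satisfy $|F_m|\le B$ on $\Omega$ and $|F_m(\Psi(\zeta))-\zeta^m|\le B+1$ for $|\zeta|>1$.*

The next lemma records Bernstein's lemma and the two-constants form of Beurling's projection theorem. We write $\|P\|_\Gamma=\max_\Gamma|P|$.

**Lemma 3** ([18,19]). *Let $P$ be a polynomial of degree at most $m$.*

1. *For a Jordan arc $\Gamma$ and a bounded set $U$, we have $|P|\le C^m\|P\|_\Gamma$ on $U$, where $C=C(\Gamma,U)$.*
2. *There is an absolute constant $\eta\in(0,1)$ with the following property. If $|P|\le M$ for $|w|\le2r$, and $|P|\le M'\le M$ on an arc joining the circles $|w|=r$ and $|w|=2r$, then $|P|\le(M')^\eta M^{1-\eta}$ for $|w|\le r$.*

## 3. Main Results

In this section, we introduce the twist, establish its extremal property, and then prove the three theorems.

**Definition 1.** *A drawing of $G$ of size $g\ge0$ consists of vectors $z_1,\dots,z_N$ in a complex Euclidean space and real numbers $\varphi_1,\dots,\varphi_N$ such that*
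$$\|z_j-z_l\|^2=2g,\qquad \operatorname{Im}(z_j^*z_l)+\varphi_j-\varphi_l=\sigma_{jl}\qquad\text{for all adjacent }j,l.$$
*The* ***twist*** *$\tau=\tau(G)$ is the infimum of the sizes of drawings of $G$.*

In a drawing, all edges have equal length, and each cycle encloses a symplectic area equal to half the difference between its numbers of descents and ascents. The conditions are linear in $g$, $\varphi$ and the Gram matrix, so $\tau$ is the value of a semidefinite program. Drawings exist by the first half of the proof of Lemma 5.

The following proof uses Bargmann's Gaussian kernel [20]. The estimate resembles the bounds for spectral edges of magnetic operators [21].

**Lemma 4.** *Let $A$ be real positive semidefinite, with pattern $G$ and $D=I$. Then $\Lambda\le1+e^{\pi\tau}$, and every complex unit vector $x$ satisfies*
$$|k|\le\tau+2(1+\tau)\sqrt{\Lambda a}.\tag{5}$$

**Proof.** Take a drawing of size $g$ and $s\in[0,\pi]$. The matrices
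$$H_{jl}=x_j^*A_{jl}x_l,\qquad C_{jl}=\exp\Big(s\big[z_j^*z_l-\tfrac12\|z_j\|^2-\tfrac12\|z_l\|^2+i(\varphi_j-\varphi_l)\big]\Big)$$
are positive semidefinite, the second by the Schur product theorem. Moreover, $C_{jj}=1$, and $C_{jl}=e^{-gs}(\cos s+i\sigma_{jl}\sin s)$ on edges. Applying that theorem again gives
$$0\le\sum_{j,l}H_{jl}C_{jl}=1+e^{-gs}\big((a-1)\cos s-k\sin s\big).$$
Replacing $x$ by $\bar x$ reverses the sign of $k$. Letting $g$ tend to $\tau$, we obtain
$$|k|\sin s\le e^{\tau s}-(1-a)\cos s.$$
For $s=\pi$, this gives the bound on $\Lambda$.

For $0<s\le1/(1+\tau)$, we have $e^{\tau s}-1\le\tau s+\frac34\tau^2s^2$ and $s/\sin s\le1+s/5$. Therefore
$$|k|\le\frac{e^{\tau s}-1}{\sin s}+\tan\frac s2+a\cot s\le\tau+(1+\tau)^2s+\frac as.$$
Take $s=\min\{1,\sqrt a\}/(1+\tau)$, or let $s\to0$ if $a=0$. Since $\max\{a,\sqrt a\}\le\sqrt{\Lambda a}$, inequality (5) follows. □

**Lemma 5.** *There are a real positive semidefinite matrix $A_0$, with pattern $G$ and identity diagonal blocks of size two, and a complex unit vector $x$ such that $A_0x=0$ and $x^*K_0x=i\tau$. Here $(K_0)_{jl}=\sigma_{jl}(A_0)_{jl}$.*

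**Proof.** Let $\mathcal K$ be the compact convex set of Hermitian positive semidefinite $N\times N$ matrices $H$ with $H\mathbf1=0$ and trace one. Its subset $\mathcal K_G$ of matrices with pattern $G$ is nonempty because $G$ has an edge. Put
$$J(H)=\sum_{j,l}\sigma_{jl}\operatorname{Im}H_{jl},\qquad J^*=\max_{\mathcal K_G}J\ge0,$$
and fix $g>J^*$.

Map each $H\in\mathcal K$ to the pair consisting of $J(H)$ and the off-diagonal entries of $H$ at nonadjacent pairs. The image is compact, convex and disjoint from $[g,\infty)\times\{0\}$. Strict separation gives $t\in\mathbb R$ and a Hermitian matrix $Y$, vanishing on the diagonal and on edges, such that
$$tJ(H)-\sum_{j,l}Y_{jl}H_{jl}<tg\qquad(H\in\mathcal K).$$
Taking $H\in\mathcal K_G$ shows that $t>0$, so we may assume $t=1$.

Put $W=gI+i\sigma+Y$. The last inequality says that $\sum W_{jl}H_{jl}>0$ on $\mathcal K$. Taking $H_{jl}=\bar c_jc_l$ gives $c^*Wc>0$ for unit vectors $c\perp\mathbf1$. If $\Pi$ is the orthogonal projection onto $\mathbf1^\perp$, then $\Pi W\Pi$ is therefore a Gram matrix $(z_j^*z_l)$. Its entries have the form $W_{jl}+h_j+\bar h_l$ for some $h\in\mathbb C^N$. With $\varphi_j=-\operatorname{Im}h_j$, we obtain a drawing of size $g$. Hence $\tau\le J^*$.

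Now let $H\in\mathcal K_G$ attain $J^*$, and put $\xi_j=\sqrt{H_{jj}}$. Write $H_{jl}=\xi_j\xi_lB_{jl}$, where $B$ has unit diagonal and the off-diagonal entries in row and column $j$ are zero if $\xi_j=0$. Then $B\succeq0$ has pattern $G$, and $B\xi=0$.

Form $A_0$ by replacing each entry $\alpha+i\beta$ of $B$ with $\left(\begin{smallmatrix}\alpha&-\beta\\ \beta&\alpha\end{smallmatrix}\right)$, and put $x_j=\xi_j(1,-i)^T/\sqrt2$. Then $A_0x=0$ and $x_j^*(A_0)_{jl}x_l=H_{jl}$. Thus $a=0$ and $k=J^*$, and (5) gives $J^*\le\tau$. □

Our lower bounds use the matrices
$$A_t=tI+(1-t)A_0\in\mathcal A(G,t),\qquad 0<t\le1.$$
For $A=A_t$, the matrix $tX$ is similar to
$$Y(t,\delta)=tA_t^{-1}\big(\delta I+(1-t)K_0\big).$$
This function is analytic at $t=0$, with $Y(0,\delta)=P_0(\delta I+K_0)$, where $P_0$ is the orthogonal projection onto $\ker A_0$. By (5), the vector $x$ of Lemma 5 maximizes the Hermitian form of $-iK_0$ on the unit sphere of $\ker A_0$. Hence $P_0K_0x=i\tau x$, and
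$$\delta+i\tau\ \text{ is an eigenvalue of }\ Y(0,\delta).\tag{6}$$

**Proposition 1.** *The twist has the following properties.*

1. *If $G$ contains a cycle of length $n$ whose numbers of ascents and descents differ by $h\ge0$, then $\tau\ge\frac hn\tan\frac\pi n$.*
2. *$\tau=0$ if and only if $G$ is consistently ordered, that is, there are integers $p_j$ with $p_j-p_l=1$ for all adjacent $j>l$.*
3. *If there are integers $p_j$ with $1\le p_j-p_l\le n-1$ for all adjacent $j>l$, then $\tau\le\cot\frac\pi n$. If $G$ contains a clique of size $n\ge2$, then $\tau\ge\cot\frac\pi n$.*

**Proof.** (1) Index the cycle by $r=0,\dots,n-1$. Take the scalar symmetric matrix with unit diagonal whose only nonzero off-diagonal entries are
$$A_{r,r+1}=-\frac1{2\cos(\pi/n)}\quad(r<n-1),\qquad A_{n-1,0}=\frac1{2\cos(\pi/n)},$$
and their transposes. On the cycle, its eigenvalues are $1-\cos((2j+1)\pi/n)/\cos(\pi/n)\ge0$. The vector $x_r=e^{i\pi r/n}/\sqrt n$ lies in its kernel. For every $r$ modulo $n$,
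$$\operatorname{Im}(\bar x_rA_{r,r+1}x_{r+1})=-\frac{\tan(\pi/n)}{2n}.$$
Hence $|k|=\frac hn\tan\frac\pi n$, and (5) applies.

(2) For a consistent ordering, take $z_j=0$ and $\varphi_j=p_j$. Otherwise some cycle has $h>0$, and part 1 applies.

(3) Let $Z$ be the $n\times n$ circulant matrix with zero diagonal and $Z_{rs}=1-2d/n$, where $d\in\{1,\dots,n-1\}$ is congruent to $r-s$ modulo $n$. For an $n$th root of unity $\zeta\ne1$,
$$\sum_{d=1}^{n-1}\Big(1-\frac{2d}n\Big)\zeta^d=-\frac{\zeta+1}{\zeta-1}.$$
Thus $iZ$ annihilates $\mathbf1$, and its eigenvalues on $\mathbf1^\perp$ are $\cot(\pi j/n)$, $1\le j<n$. It follows that $\cot(\pi/n)I+iZ$ is a Gram matrix. Give vertex $j$ the Gram vector with index $p_j\bmod n$, and put $\varphi_j=2p_j/n$. This is a drawing of size $\cot(\pi/n)$.

For the lower bound, take the all-ones matrix on the clique, as in [8], and the identity elsewhere. On the clique, $K_{rs}=Z_{rs}+2(r-s)/n$. The second term does not contribute to $x^*Kx$ when $x\perp\mathbf1$. Hence some kernel vector has $|k|=\cot(\pi/n)$, and (5) applies. □

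When one of the scalar matrices in this proof attains $\tau$, it can serve as $A_0$.

We now consider multistep inertial methods. Such a method starts from one point $u$ and repeatedly applies $T_\omega$ to affine combinations of the points already computed. Since $T_\omega$ is affine, its output after $m$ sweeps lies in
$$\mathcal V_m(u)=\operatorname{aff}\{u,T_\omega u,\dots,T_\omega^mu\}.$$
The real coefficients may be chosen in any way, even with full knowledge of the system. This covers inertial Mann iterations, Halpern's iteration anchored at $u$, Anderson acceleration, and GMRES preconditioned by SOR. Define
$$\mathcal E_m(\lambda)=\sup_{\substack{A\in\mathcal A(G,\lambda)\\u\ne u^*}}\ \min_{v\in\mathcal V_m(u)}\frac{\|v-u^*\|_A}{\|u-u^*\|_A},\qquad
\mathcal R_m=\sup_{\substack{A\in\mathcal A(G)\\u\ne u^*}}\ \min_{v\in\mathcal V_m(u)}\frac{\|v-T_\omega v\|_A}{\|u-u^*\|_A}.$$

**Theorem 1.** *Fix $G$ and $\omega\in(0,2)$, and put*
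$$\psi=\arctan\frac{\omega\,\tau(G)}{2-\omega},\qquad \nu=\frac{\pi}{2(\pi-\psi)}\in\Big[\frac12,1\Big).$$
*There are constants $c,C,\lambda_0>0$, depending only on $G$ and $\omega$, such that for all $m\ge1$ and $0<\lambda\le\lambda_0$,*
$$e^{-Cm\lambda^\nu}\le\mathcal E_m(\lambda)\le Ce^{-cm\lambda^\nu},\qquad cm^{-1/\nu}\le\mathcal R_m\le Cm^{-1/\nu}.$$
*The upper bounds are achieved with coefficients that do not depend on $A$ or $u$, and their constants depend only on $\tau$ and $\omega$.*

**Proof.** Let $\mathcal Q_m$ be the set of real polynomials $q$ of degree at most $m$ with $q(0)=1$. If $e=u-u^*$, the errors of the points of $\mathcal V_m(u)$ are exactly the vectors $q(I-S)e$ with $q\in\mathcal Q_m$. Their residuals are $(I-S)q(I-S)e$. Constants may change from line to line.

**Step 1. An enclosing region.** By Lemma 4, $a$ and $k$ are bounded in terms of $\tau$. Hence $ca\le|w(x)|\le2$ and
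$$|\arg w(x)|\le\arctan(|k|/\delta)\le\psi+C\sqrt a.$$
For a sufficiently large $c_1=c_1(\tau,\omega)$, all the points $w(x)$ therefore lie in
$$\Omega=\big\{re^{is}:0\le r\le2,\ |s|\le\min\{\pi/2,\ \psi+c_1\sqrt r\}\big\}.$$
The two boundary arcs at $0$ have tangent angles $\pm(\psi+c_1\sqrt r+\arctan(c_1\sqrt r/2))$, which are monotone and Hölder continuous. So Lemma 2 applies with $\alpha=1/\nu$.

**Step 2. The upper bounds.** We construct $q_m\in\mathcal Q_m$ with
$$|wq_m(w)|\le Cm^{-1/\nu}\qquad(w\in\Omega).\tag{7}$$
For bounded $m$, take $q_m=1$. For large $m$, put $w_m=\Psi(1+(2B+1)/m)$ and $r=|w_m|$. By Lemma 2, $r$ has order $m^{-1/\nu}$ and $|F_m(w_m)|\ge B+1$.

A point with $|w|\le2r$ either lies in $\Omega$ or equals $\Psi(\zeta)$ with $|\zeta-1|\le C/m$. In both cases $|F_m(w)|\le C$. Writing $F_m(w)=\sum_lb_l(w/r)^l$, we obtain
$$|b_l|\le C2^{-l},\qquad\sum_{l\ge1}|b_l|\ge|F_m(w_m)-F_m(0)|\ge1.$$
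Hence there are $j_0$, independent of $m$, and $j\in\{1,\dots,j_0\}$ with $|b_j|\ge1/(2j_0)$. Define
$$q_m(w)=\frac1{b_j}\sum_{l\ge j}b_l\Big(\frac wr\Big)^{l-j}=\frac1{b_j}\Big[\Big(\frac rw\Big)^jF_m(w)-\sum_{l<j}b_l\Big(\frac rw\Big)^{j-l}\Big].$$
The first expression gives $q_m(0)=1$ and $|q_m|\le C$ for $|w|\le r$. The second gives $|q_m(w)|\le Cr/|w|$ for $w\in\Omega$ with $|w|\ge r$. Since $\Omega$ is symmetric about the real axis, we may replace the coefficients by their real parts. This proves (7).

By (4), we obtain $\mathcal R_m\le Cm^{-1/\nu}$. If $A\in\mathcal A(G,\lambda)$, then $|w(x)|\ge c\lambda$, so $|q_n(w(x))|\le1/2$ for $n=\lceil C\lambda^{-\nu}\rceil$. Applying (4) to $q_n^{\lfloor m/n\rfloor}$ gives the upper bound for $\mathcal E_m(\lambda)$.

**Step 3. A curve of eigenvalues.** By (6), the matrix $Y(t,\delta)$ has an eigenvalue given by a convergent Puiseux series $\zeta(t)=\delta+i\tau+O(t^\kappa)$, for some $\kappa\in(0,1]$. By (1), the number $2t/(t+\zeta(t))$ and its conjugate are eigenvalues of $I-S$ for $A=A_t$. Their modulus is a Puiseux series with leading term $2t/|\delta+i\tau|$, so it increases strictly for small $t$. Together with $0$, they therefore form a curve
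$$\Gamma=\{re^{\pm i\phi(r)}:0\le r\le r_0\},\qquad\phi(r)=\psi+O(r^\kappa),$$
where $\phi$ is continuous, $0\le\phi<\pi/2$, and $r_0\le1$. The point of modulus $r$ comes from a parameter $t\ge r/C_0$.

**Step 4. Growth of polynomials near the corner.** We claim that, after $r_0$ is decreased if necessary, every polynomial $P\ne0$ of degree at most $m$ satisfies
$$|P(w)|\le\|P\|_\Gamma\,e^{Cm|w|^\nu}\qquad(|w|\le r_0).\tag{8}$$
The complement of $\Gamma$ in the disc $|w|<r_0$ is the union of
$$U_1=\{re^{is}:0<r<r_0,\ |s|<\phi(r)\},\qquad U_2=\{-re^{is}:0<r<r_0,\ |s|<\pi-\phi(r)\},$$
where $U_1$ may be empty. With $\nu'=\nu+\kappa/2$, consider the harmonic functions
$$h_1=r^\nu\cos\nu s\quad\text{on }U_1,\qquad h_2=r^\nu\cos\nu s-r^{\nu'}\cos\nu's\quad\text{on }U_2.$$
Both are at most $2r^\nu$, and $h_1>0$ on $\overline{U_1}\setminus\{0\}$.

We have $\nu(\pi-\psi)=\pi/2$ and $\cos(\nu'(\pi-\psi))<0$. Choose $s_0<\pi-\psi$ close to $\pi-\psi$. For small $r$ and $s_0\le|s|\le\pi-\phi(r)$, we have $\cos\nu's\le-c$ and $\cos\nu s\ge-Cr^\kappa$. For $|s|\le s_0$, we have $\cos\nu s\ge c$. Thus $h_2>0$ on $\overline{U_2}\setminus\{0\}$ when $r_0$ is small.

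The subharmonic function $m^{-1}\log(|P|/\|P\|_\Gamma)$ is nonpositive on $\Gamma$, and by Lemma 3(1) it is at most $C$ on $|w|=r_0$. By the maximum principle, it is at most $Ch_j$ on $U_j$. This proves (8).

For $q\in\mathcal Q_m$, apply (8) to $wq(w)$, whose derivative at $0$ is $1$. Cauchy's estimate on $|w|=r_0m^{-1/\nu}$ gives
$$\|wq\|_\Gamma\ge cm^{-1/\nu}.\tag{9}$$

Next, let $r=C_0\lambda\le r_0/2$ and $\Gamma'=\Gamma\cap\{|w|\ge r\}$. Put $M=\|q\|_\Gamma\ge1$ and $M'=\|q\|_{\Gamma'}$. If $M>M'$, then $M$ is attained in $|w|<r$, and (8) and Lemma 3(2) give
$$M\le(M')^\eta\big(Me^{Cm(2r)^\nu}\big)^{1-\eta}.$$
Whether $M>M'$ or $M=M'$, it follows that
$$\|q\|_{\Gamma'}\ge e^{-Cm\lambda^\nu}.\tag{10}$$

**Step 5. One system for all choices of coefficients.** We use the minimax argument familiar from GMRES for normal matrices [22]. The integral $\int|q|^2d\mu$ is convex in $q\in\mathcal Q_m$ and affine in the probability measure $\mu$ on the compact set $\Gamma'$. By (10) and the minimax theorem, there is one $\mu$ such that
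$$\int|q|^2d\mu\ge e^{-2Cm\lambda^\nu}\qquad\text{for all }q\in\mathcal Q_m.$$
Only finitely many moments of $\mu$ occur. By Carathéodory's theorem, we may assume that $\mu$ has finitely many atoms $w_j$, with masses $\mu_j$.

Each $w_j$ is an eigenvalue of $I-S$ for some $A_{t_j}$ with $t_j\ge\lambda$. Let $y_j$ be a corresponding eigenvector of energy norm one. Let $A$ be the direct sum, taken vertex by vertex, of two copies of each $A_{t_j}$. Then $A\in\mathcal A(G,\lambda)$. Let $e$ have components $\sqrt{\mu_j}\operatorname{Re}y_j$ and $\sqrt{\mu_j}\operatorname{Im}y_j$. Then $\|e\|_A=1$ and
$$\|q(I-S)e\|_A^2=\sum_j\mu_j|q(w_j)|^2$$
for every real polynomial $q$. This proves the lower bound for $\mathcal E_m(\lambda)$.

The same argument with $\int|wq|^2d\mu$ on $\Gamma$ and (9) gives the lower bound for $\mathcal R_m$. An atom at $0$ contributes nothing and is discarded. □

By Proposition 1(2), the square-root exponent $\nu=1/2$ occurs exactly for consistent orderings. The next theorem describes what can be achieved by tuning $\omega$ alone. Let $\rho$ denote the spectral radius, and put
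$$m(G,\lambda)=\sup_{A\in\mathcal A(G,\lambda)}\ \inf_{0<\omega<2}\ \min\{m:\|S_\omega^m\|_A\le1/2\}.$$

**Theorem 2.**

1. *If $A\in\mathcal A(G,\lambda)$, $\delta=\sqrt{\tau^2+(1+\tau^2)\lambda\Lambda}$ and $\omega=2/(1+\delta)$, then*
$$\|S_\omega^m\|_A\le(1+\sqrt2)\,e^{-m\lambda/(10\delta)}.$$
2. *For every $G$ and $0<\lambda\le1/\chi$,*
$$\frac1{12}\,\frac{\sqrt{\tau^2+\lambda}}\lambda\le m(G,\lambda)\le40\,\frac{\sqrt{\tau^2+\lambda}}\lambda.$$
3. *Fix $G$ with $\tau>0$. For each fixed $\omega$, as $\lambda\to0$,*
$$1-\sup_{A\in\mathcal A(G,\lambda)}\rho(S_\omega)=(1+o(1))\frac{2\delta\lambda}{\delta^2+\tau^2}.$$
*For $A=A_\lambda$, the right-hand side is an upper bound for $1-\rho(S_\omega)$, uniformly in $\omega\in(0,2)$. Hence $\omega^*=2/(1+\tau)$ is asymptotically optimal in the worst case, with spectral radius $1-(1+o(1))\lambda/\tau$.*

**Proof.** (1) Since $\lambda\le a\le\Lambda$, we have $(\delta+a)^2\le2\delta^2+2\Lambda a\le4\delta^2a/\lambda$. By (5),
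$$k^2\le2\tau^2+16(1+\tau^2)\Lambda a\le16\delta^2a/\lambda.$$
Thus (3) is at least $\lambda/(5\delta)$. Apply (4) to $q(w)=(1-w)^m$.

(2) Here $\lambda\Lambda\le1$, so the parameter of part 1 satisfies $\delta^2\le2\tau^2+\lambda\Lambda$. If $\tau\ge1/2$, then $\lambda\Lambda\le4\tau^2$. Otherwise $\Lambda\le1+e^{\pi/2}<6$. In both cases $\delta^2\le6(\tau^2+\lambda)$. The upper bound follows because $10\sqrt6\log(2+2\sqrt2)<39$.

For the lower bound, suppose $\|S^m\|_A\le1/2$. The Neumann series gives $\|(I-S)^{-1}\|_A\le2m$. For $A=A_\lambda$ and the vector of Lemma 5, identity (1) gives
$$2m\ge\frac{|k|}{2a}=\frac{(1-\lambda)\tau}{2\lambda}.$$
Since $\lambda\le1/2$, we obtain $m\ge\tau/(8\lambda)$.

Now take the scalar matrix that equals the identity except for the entry $-(1-\lambda)$ on one edge. Let $e$ be the indicator vector of its two endpoints, so that $Ae=\lambda e$ and $\|e\|_A^2=2\lambda$. Start from the error $e$. No coordinate update increases the energy, so every residual coordinate has modulus at most $\sqrt{2\lambda}$. One sweep therefore changes the functional $e^TA(\cdot)$ by at most $4\lambda\sqrt{2\lambda}$. Halving the error requires a change of at least $\lambda$, so $m\ge1/(6\sqrt\lambda)$. The two examples together give the lower bound.

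(3) By (3) and (5), $1-\rho(S)^2\ge\min_{\lambda\le a\le\chi}af(a)$, where
$$f(a)=\frac{4\delta}{(\delta+a)^2+(\tau+C\sqrt a)^2}.$$
Since $f$ is positive and continuous, this minimum is $(1+o(1))\lambda f(0)$.

Conversely, take $A=A_\lambda$. The matrices $Y(\lambda,\delta)/(1+\delta)$ are bounded and converge uniformly in $\delta>0$ as $\lambda\to0$. The numbers $|\delta+i\tau|/(1+\delta)$ are bounded away from zero. By (6) and the uniform continuity of the spectrum on bounded sets of matrices, $X$ has an eigenvalue $\xi=(1+o(1))(\delta+i\tau)/\lambda$, uniformly in $\delta$. Since $\xi$ lies in the numerical range, $0<\operatorname{Re}\xi\le\delta/\lambda$. Hence
$$1-\rho(S)^2\le\frac{4\operatorname{Re}\xi}{|\xi+1|^2}\le(1+o(1))\frac{4\delta\lambda}{\delta^2+\tau^2}.$$
The last fraction tends to zero uniformly and is largest at $\delta=\tau$. The assertions follow. □

Finally, we allow the mapping to change at every step.

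---

**Algorithm 1.** Choose $u_0=u_1$ and set $n=1$.

**Step 1.** Form $v_n=u_n+\theta_n(u_n-u_{n-1})$.

**Step 2.** Select a mapping $T^{(n)}$ by any rule, for example the farthest-candidate rule of [1].

**Step 3.** Put $u_{n+1}=\beta_nv_n+\gamma_nT^{(n)}v_n+(1-\beta_n-\gamma_n)T^{(n)}T^{(n)}v_n$. Increase $n$ by one and repeat.

---

This is the recursion that [1] applies to linear systems, where the viscosity mapping is the identity. With $T^{(n)}=T_\omega$, $\theta_n=0$ and unrestricted real $\beta_n,\gamma_n$, it realizes the optimal polynomials of Theorem 1, because a real polynomial splits into real factors of degree at most two. We show that the gain disappears under the following conditions, where $\epsilon>0$ and $\beta\in[0,1]$:

C1. Each $T^{(n)}$ is an SOR mapping in the given ordering, with any parameter in $(0,2)$, or a Jacobi mapping $u\mapsto u+\omega D^{-1}(b-Au)$ with $0<\omega\le2/(\Lambda+\epsilon)$;

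C2. $\beta_n\ge\beta$, $\gamma_n\ge0$ and $\beta_n+\gamma_n\le1$;

C3. $0\le\theta_n\le\beta/3$.

**Theorem 3.** *Let $\tau(G)>0$ and $\epsilon>0$. There is $c=c(G,\epsilon)>0$ with the following property. For $0<\lambda\le1/2$ and $A=A_\lambda$, there is a starting point from which every run of Algorithm 1 satisfying C1–C3 obeys*
$$\|u_{m+1}-u^*\|_A>\tfrac12\|u_1-u^*\|_A\qquad\text{for all }m\le c/\lambda.$$

**Proof.** Let $\mu$ be the largest eigenvalue of the Hermitian matrix $-iA^{-1/2}KA^{-1/2}$. By Lemma 5, $\mu\ge\tau/(2\lambda)$. Choose $y$ with $Ky=i\mu Ay$ and $\|y\|_A=1$. Then $\|y\|\le\lambda^{-1/2}$. Put
$$\ell(e)=y^*Ae=\frac{y^*Ke}{i\mu}.$$
The vectors $y$ and $\bar y$ belong to the eigenvalues $\mu$ and $-\mu$, so they are $A$-orthogonal. By Bessel's inequality, $|\ell(e)|\le\|e\|_A/\sqrt2$ for real $e$. Write $e_n=u_n-u^*$ and $f_n=v_n-u^*$, and start with $e_1=y+\bar y$. Then $\ell(e_1)=1$ and $\|e_1\|_A^2=2$.

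Consider one sweep $e\mapsto e'=e+\Delta$, with energy loss $Q=\|e\|_A^2-\|e'\|_A^2$. We claim that
$$|\ell(\Delta)|\le C\big(\sqrt{\lambda Q}+\lambda\|e\|_A\big).\tag{11}$$
For a Jacobi sweep, $Q=\frac2\omega\|\Delta\|^2-\|\Delta\|_A^2\ge\epsilon\|\Delta\|^2$. For an SOR sweep with $\delta\ge1$, (2) gives $Q\ge\|\Delta\|^2$. In both cases (11) follows from $|\ell(\Delta)|\le\|K\|\|y\|\|\Delta\|/\mu$. For $\delta<1$, (2) gives
$$i\mu\,\ell(\Delta)=-\delta y^*\Delta-\ell(e+e'),\qquad\delta\|\Delta\|\le\sqrt Q,$$
and (11) follows again.

Let $Q'$ and $Q''$ be the losses in the two sweeps of step $n$, and put $Q_n=\gamma_nQ'+(1-\beta_n-\gamma_n)(Q'+Q'')$. By (11) and the concavity of the square root,
$$|\ell(e_{n+1}-f_n)|\le C\big(\sqrt{\lambda Q_n}+\lambda\|f_n\|_A\big).\tag{12}$$
The variance identity for a convex combination gives
$$\|e_{n+1}\|_A^2\le\|f_n\|_A^2-\beta\|e_{n+1}-f_n\|_A^2-Q_n.$$

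We sum these inequalities in the manner of [23,24]. Put $g_n=\|e_n\|_A^2-\|e_{n-1}\|_A^2$ and $d_n=\|e_n-e_{n-1}\|_A$. Then
$$\|f_n\|_A^2=\|e_n\|_A^2+\theta_ng_n+\theta_n(1+\theta_n)d_n^2,\qquad\|e_{n+1}-f_n\|_A^2\ge(1-\theta_n)(d_{n+1}^2-\theta_nd_n^2).$$
Consequently,
$$g_{n+1}-\theta_ng_n\le2\theta_nd_n^2-\beta(1-\theta_n)d_{n+1}^2-Q_n.\tag{13}$$
Fix $m$, and define $t_m=1$ and $t_n=1+\theta_{n+1}t_{n+1}$ for $n<m$. By C3, $1\le t_n\le1/(1-\beta/3)$. Multiply (13) by $t_n$ and sum over $n\le m$, using $g_1=d_1=0$. The coefficient of $d_{n+1}^2$ on the right is $2(t_n-1)-\beta(1-\theta_n)t_n\le0$. Hence
$$\|e_{m+1}\|_A^2+\sum_{n\le m}Q_n\le2.$$

In particular, the norms $\|f_n\|_A$ are bounded by an absolute constant. Since $e_{n+1}-e_n=\theta_n(e_n-e_{n-1})+(e_{n+1}-f_n)$ and $\theta_n\le1/3$, (12) and the Cauchy–Schwarz inequality give
$$|\ell(e_{m+1})-1|\le\frac32\sum_{n\le m}|\ell(e_{n+1}-f_n)|\le C\big(\sqrt{\lambda m}+\lambda m\big).$$
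Halving the error forces $|\ell(e_{m+1})|\le1/2$. This is impossible when $\lambda m$ is sufficiently small. □

## 4. Applications

In this section, we evaluate the twist for three kinds of problems related to the experiments in [1]. All values are derived exactly; no numerical experiments are used.

### 4.1. Linear System Problems

The test matrix (16) of [1] has nonzero off-diagonal entries at $|j-l|\in\{1,3\}$. The cycle $1,2,3,4$ gives $\tau\ge1/2$ by Proposition 1(1). The points $z_j=(-i)^j/\sqrt2$, with $\varphi_j=j/2$, form a drawing of size $1/2$. For this pattern, therefore,
$$\tau=\frac12,\qquad\omega^*=\frac43,\qquad\nu=\frac{\pi}{2\pi-2\arctan(1/2)}\approx0.587\quad\text{for Gauss–Seidel}.$$

The SOR parameter used in [1], for which see also [25], is $2/(1+\sqrt{\lambda\Lambda})$ in our scaling. This is the case $\tau=0$ of Theorem 2(1). When $\tau>0$, Theorem 2(3) shows that this parameter gives only $1-\rho=O(\lambda^{3/2})$ on $A_\lambda$. That is worse than Gauss–Seidel, for which $1-\rho$ has order $\lambda$.

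The test matrix itself has nonpositive off-diagonal entries, so the more favourable theory of [4,5] applies to it. The four-cycle matrix of Proposition 1, with one pair of positive off-diagonal entries, already exhibits the worst case.

### 4.2. Differential Problems

The Crank–Nicolson matrix in [1] is tridiagonal, so its twist is zero. In higher dimensions, order the grid points $(x,y,z)$ lexicographically, with $x$ running fastest. Each stencil in Table 1 contains a clique of size $n$, and the listed labels $p$ satisfy Proposition 1(3). Hence $\tau=\cot(\pi/n)$, and the Gauss–Seidel exponent is $n/(n+2)$. The same values hold for any $n$-colour ordering.

**Table 1.** Worst-case values over positive definite matrices with standard stencils.

| Stencil | $p$ | $n$ | $\tau$ | Best $\omega$ as $\lambda\to0$ | $\nu$ for Gauss–Seidel |
|---|---|---|---|---|---|
| 5-point | $x+y$ | 2 | $0$ | tends to $2$ | $1/2$ |
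| 5-point plus the diagonal $(1,1)$ | $x+y$ | 3 | $1/\sqrt3$ | $3-\sqrt3$ | $3/5$ |
| 9-point | $x+2y$ | 4 | $1$ | $1$ | $2/3$ |
| 27-point | $x+2y+4z$ | 8 | $1+\sqrt2$ | $2-\sqrt2$ | $4/5$ |

The upper bounds in Theorem 1 do not depend on the size of the grid. For given $m$ and $\lambda$, the lower bounds hold with one unknown per node on every sufficiently large grid, because the direct sum in Step 5 can be placed on disjoint cliques.

### 4.3. Signal Recovery

A signal observed without noise through $N$ bounded linear filters lies in the intersection of $N$ closed affine subspaces. A point of this intersection can be approximated by cyclic projections.

**Corollary 1.** *Let $N\ge2$. Let $P_1,\dots,P_N$ be the projections onto closed affine subspaces of a real Hilbert space with nonempty intersection $F$, and put $T=P_N\cdots P_1$. For each $m\ge1$, there is an affine combination $v$ of $u,Tu,\dots,T^mu$, with coefficients depending only on $N$ and $m$, such that*
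$$\|v-Tv\|\le C_N\,m^{-1-2/N}\operatorname{dist}(u,F).$$
*Conversely, for each $m$ there is a finite-dimensional example with $u\notin F$ in which every such affine combination has residual at least $c_N\,m^{-1-2/N}\operatorname{dist}(u,F)$, where $c_N>0$.*

**Proof.** For the complete graph and $\omega=1$, Proposition 1(3) gives $\psi=\pi/2-\pi/N$, so $1/\nu=1+2/N$. A Gauss–Seidel sweep is the product of the $A$-orthogonal projections onto the sets $\{u:(Au-b)_j=0\}$. The lower bound therefore follows from Theorem 1.

For the upper bound, translate so that the point of $F$ nearest to $u$ is $0$. Let $V_j$ be the span of the finitely many corrections made by $P_j$ in computing $Tu,\dots,T^{m+1}u$. Replacing the $j$th subspace by $V_j^\perp$ does not change these points.

Let $B$ be the summation map from $\bigoplus_jV_j$ into the Hilbert space, and put $A=B^*B$, omitting empty blocks. Then $A\succeq0$, $D=I$, and $TB=BS_1$. Write $u=Bx+u'$, where $u'$ is orthogonal to the range of $B$ and hence fixed by $T$. For $v=q_m(I-T)u$, we have
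$$\|v-Tv\|=\|(I-S_1)q_m(I-S_1)x\|_A,\qquad\|x\|_A\le\|u\|.$$
Apply (4) and (7) to $tI+(1-t)A$, and let $t\to0$. □

For comparison, the optimal worst-case residual for a general nonexpansive mapping has order $1/m$ [26]. With three filters, the number used in [1], Corollary 1 gives the exact order $m^{-5/3}$.

## 5. Conclusions

The twist of an ordered sparsity pattern determines the optimal worst-case order of multistep acceleration of SOR on positive definite systems, as well as the rate and best parameter of plain SOR for small $\lambda$. If the ordering is not consistent, no affine combination of forward sweeps with a fixed $\omega$ reaches, in the worst case, the order $\lambda^{-1/2}$ that Chebyshev acceleration attains with Jacobi sweeps.

The results concern worst cases in exact arithmetic, and individual matrices can behave much better. For a general pattern, the lower bound of Theorem 1 uses blocks whose size grows with $m$, while those of Theorems 2 and 3 use blocks of size at most two. Theorem 3 does not cover Jacobi weights tending to $2/\Lambda$ or inertia larger than C3 allows, so it does not include every parameter choice tested in [1].
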